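# Gaussian PAC-Bayes Learning: The Sharp Price of Gaussian Posteriors for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayes bounds are minimised by Gibbs posteriors, but are usually optimised over Gaussian measures. We determine what this restriction costs for convex Lipschitz losses and Gaussian priors. If the prior variance is reduced, every posterior can be replaced by a Gaussian one that does almost as well on all such losses at once. We find the sharp trade-off between the loss of accuracy and the increase in Kullback-Leibler (KL) divergence, and it does not involve the dimension. At inverse temperature $\lambda$, the worst-case price of Gaussian posteriors is a factor of order $\log\lambda/\log\log\lambda$. It is at least a power of $\lambda$ if the prior variance is kept fixed or if convexity is dropped. As a consequence, Gaussian variational inference at a lower temperature nearly attains the risk certificate of the exact Gibbs posterior, however far that posterior is from Gaussian.

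**Keywords:** PAC-Bayes, Variational inference, Convex order, Stochastic localisation

## 1. Introduction and previous results

*Gaussian posteriors in PAC-Bayes.* A PAC-Bayes bound (Catoni, 2007; Alquier, 2024) certifies the risk of a randomised predictor from its empirical risk and its KL divergence to a prior. The best trade-off is reached by the Gibbs posterior $Q^*$. Its certificate is hard to evaluate, so one usually optimises over Gaussian measures instead. How much is lost? Ujváry et al. (2023) studied this question experimentally for diagonal Gaussians and found substantial gaps.

*The residual term of Wasserstein PAC-Bayes.* Building on Amit et al. (2022), Haddouche and Guedj (2023) turned the convergence of the Bures-Wasserstein SGD (Lambert et al., 2022) into a generalisation bound for convex, smooth, Lipschitz losses. Once the algorithm has reached the Gaussian approximation $\hat Q$ of $Q^*$, their bound still contains $d\,(1+W_1(\hat Q,Q^*))$, where $d$ is the dimension. They infer that generalisation suffers when $Q^*$ is far from Gaussian. Later transport bounds (Viallard et al., 2023, 2024; Beck et al., 2026) control the generalisation gap of a given posterior, but do not say whether a good Gaussian posterior exists. We show that, for convex Lipschitz losses, one exists whenever any good posterior does.

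*Guarantees for variational inference.* Alquier et al. (2016) obtain rates for Gaussian approximations in specific models by exhibiting a suitable Gaussian measure. The general theorems of Alquier and Ridgway (2020) and Zhang and Gao (2020) assume that the variational family contains such a measure. Katsevich and Rigollet (2024) treat large samples, for which the posterior is already nearly Gaussian. To our knowledge, no dimension-free comparison between the best Gaussian posterior and the best posterior was available for general convex Lipschitz losses.

*Comparisons in convex order.* Hargé (2004) showed that a strongly log-concave measure is dominated by a Gaussian in convex order. We need the opposite direction, which can only hold approximately. For norms, related estimates appear in the work of Li and Linde (1999) on small balls, and in that of Eldan and Lehec (2014) and Bizeul and Klartag (2025) on stochastic localisation. The preprint arXiv:2612.43060, on a reverse Hargé inequality, is closest in spirit. It also uses a trace-exponential estimate for conditional covariances and a separation argument. We know it only from excerpts and use none of its results. What we claim here is an error governed by the KL divergence alone, in sharp trade-off with the KL divergence of the Gaussian.

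*Outline.* The rest of this section gives the framework, the obstacles and our results. Section 2 constructs the Gaussian surrogate from a special case proved in Section 3. Section 4 gives the lower bounds, and Section 5 the consequences for learning algorithms. Appendix A states the results we quote, and Appendix B contains two deferred proofs.

### 1.1 Framework

*Learning problem.* Predictors lie in $\mathbb R^d$, and $S=(z_i)_{i\le m}$ is an i.i.d. sample with law $\mu$. For a loss $\ell$, let $R(h)=\mathbb E_{z\sim\mu}\ell(h,z)$ and $R_S(h)=\frac1m\sum_i\ell(h,z_i)$. Their averages under a measure $Q$ are $R(Q)$ and $R_S(Q)$.

The prior is $P=\mathcal N(0,I)$, and $P_T=\mathcal N(0,TI)$ is the prior at temperature $T$. Any Gaussian prior with covariance $\Sigma$ reduces to $P$ by an affine map, which multiplies Lipschitz constants by at most $\|\Sigma\|_{\rm op}^{1/2}$. The set of non-degenerate Gaussian measures is $\mathrm{BW}(\mathbb R^d)$, and $g$ denotes a standard Gaussian vector.

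*Definitions.* We compare measures through a one-sided version of $W_1$ (see Gozlan et al., 2017):
$$\overline W(G,Q)=\sup\{\mathbb E_Gf-\mathbb E_Qf:\ f\text{ convex and 1-Lipschitz}\}.$$
If $Q$ has mean $b$, let $\mathsf k(Q)$ be the KL divergence from its centred translate to the standard Gaussian. Thus
$$\mathrm{KL}(Q,P)=\tfrac12\|b\|^2+\mathsf k(Q).$$
We set $\psi(v)=\mathsf k(\mathcal N(0,v))=\frac12(v-1-\log v)$, which decreases on $(0,1]$.

A measure is *strongly log-concave* (SLC) if its density is proportional to $e^{-\phi(x)-\|x\|^2/2}$, with $\phi$ convex and possibly infinite. For a measure on an affine subspace, SLC and $\mathsf k$ are understood within that subspace. Point masses are SLC with $\mathsf k=0$.

### 1.2 Gaussian surrogates: obstacles and caveats

*Approximation in $W_1$ is impossible.* A product of $n$ copies of a fixed non-Gaussian law is at $W_1$-distance at least of order $\sqrt n$ from every Gaussian, as one sees by comparing marginals. But learning does not require closeness in $W_1$. It requires a Gaussian whose risk is not larger, and this is what $\overline W$ measures.

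*Gaussians pay for their tails.* Conditioning $P$ on a wide cube costs little KL divergence. A Gaussian can stay near that cube only by shrinking most of its variances, which is expensive unless the prior shrinks too. This leads to $P_T$, that is, to *cold* posteriors (Wenzel et al., 2020).

*Cooling and matching moments is not optimal.* Let $Q$ be $\mathcal N(0,1)$ conditioned on $[-1,1]$. The test function $(|x|-1)_+$ shows that $\mathcal N(0,T\operatorname{Var}Q)$ has error at least $e^{-O(1/T)}$. The optimal error will be $T^{\Theta(1/T)}$.

### 1.3 Summary of the results

*A Gaussian surrogate for every posterior.* For small $T$, every $\Lambda\ge1/T$ and every $Q$, Theorem 1 gives a Gaussian $G$ with
$$\mathrm{KL}(G,P_T)\le\Lambda\,\mathrm{KL}(Q,P),\qquad \overline W(G,Q)\le\sqrt{\mathrm{KL}(Q,P)}\;\Lambda^{-c/T}.$$

*Matching lower bounds.* Theorem 6 shows that this is optimal up to the value of $c$. Corollary 7 deduces the price $\log\lambda/\log\log\lambda$, and shows that both cooling and convexity are necessary.

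*No residual term for variational inference.* By Theorem 8, the Gaussian variational objective at the lower temperature exceeds the exact Gibbs objective by at most half a nat. The resulting risk bound contains neither $d$ nor $W_1(\hat Q,Q^*)$.

*Discussion of the assumptions.* Nothing is assumed of $Q$ beyond a finite KL divergence. The Lipschitz constant enters the risk bound only through a logarithm, and smoothness is used only for the convergence of the SGD. Our constants are universal but far too poor for numerical use.

## 2. A Gaussian surrogate for every posterior

**Theorem 1.** *There are universal constants $c,T_0\in(0,1)$ with the following property. Let $d\ge1$, $0<T\le T_0$ and $\Lambda\ge1/T$. For every $Q$ with $\mathrm{KL}(Q,P)<\infty$ and mean $b$, there is $G\in\mathrm{BW}(\mathbb R^d)$ with mean $b$ such that*
$$\mathrm{KL}(G,P_T)\le\frac{\|b\|^2}{2T}+\frac\Lambda2\,\mathsf k(Q)\le\Lambda\,\mathrm{KL}(Q,P),\qquad \overline W(G,Q)\le\sqrt{\mathsf k(Q)}\;\Lambda^{-c/T}.$$

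The surrogate does not depend on the loss. It therefore competes with $Q$ on each data point, on the empirical risk and on the true risk simultaneously. The theorem can be inserted in any PAC-Bayes bound that increases with the empirical risk and the KL divergence.

The proof reduces the theorem to the following special case.

**Proposition 2.** *Let $Q$ be SLC, with mean $b$ and $k=\mathsf k(Q)$.*

*(a) If $\operatorname{Cov}Q\succeq(1-p)I$ with $0<p\le e^{-192}$, then for $0<t_0\le2^{-12}$,*
$$\overline W\big(\mathcal N(b,\tfrac{t_0}{16}I),Q\big)\le\sqrt k\;p^{2^{-12}/t_0}.$$

*(b) If $\operatorname{Cov}Q\succeq\rho I$ with $0<\rho\le\rho_0$, where $\rho_0$ is a universal constant, then*
$$\overline W\big(\mathcal N(b,\tfrac{\rho^8}{64}I),Q\big)\le\sqrt k\;e^{-1/\rho^2}.$$

**Proof of Theorem 1.** Write $k=\mathsf k(Q)$, and let $f$ be any convex 1-Lipschitz function. We use freely that $\mathbb E_{\mathcal N(b,C)}f$ increases with $C$, by Jensen's inequality. In Steps 1 to 3, $Q$ is SLC.

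*Step 1: condition on the directions of small variance.* This is a pinning argument in the spirit of Raghavendra and Tan (2012). For $X$ in an $n$-dimensional affine space, with differential entropy $\mathrm h(X)$,
$$\mathsf k(X)=\tfrac12\operatorname{tr}\operatorname{Cov}X+\tfrac n2\log2\pi-\mathrm h(X).$$
Let $\xi=\langle u,X\rangle$, with $u$ a unit vector parallel to that space. The chain rule for entropy, the law of total variance and the maximal entropy of Gaussians give
$$\mathsf k(X)\ge\mathsf k(\xi)+\mathbb E\,\mathsf k(X\mid\xi)\ge\psi(\operatorname{Var}\xi)+\mathbb E\,\mathsf k(X\mid\xi).\tag{1}$$
If $X$ is SLC, so are its conditional laws given $\xi$.

Fix $\rho\in(0,1)$ and start from $Q$. While the current law has a direction of variance less than $\rho$ within its affine span, choose one measurably and condition on it. After at most $d$ rounds we obtain a mixture $Q=\mathbb E_\omega Q_\omega$. Each $Q_\omega$ is SLC on a subspace $b_\omega+E_\omega$, has mean $b_\omega$, and has covariance at least $\rho I$ on $E_\omega$. Summing (1) over the rounds,
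$$\psi(\rho)\,\mathbb E\operatorname{codim}E_\omega+\mathbb E\,\mathsf k(Q_\omega)\le k.\tag{2}$$

*Step 2: average the surrogates.* Suppose that every SLC measure $Q'$ with mean $b'$ and covariance at least $\rho I$ satisfies $\overline W(\mathcal N(b',vI),Q')\le\varepsilon\sqrt{\mathsf k(Q')}$. Let $\Pi_\omega$ be the orthogonal projection on $E_\omega$, and $\bar\Pi=\mathbb E\,\Pi_\omega$. Jensen's inequality and (2) give
$$\mathbb E f(b+\sqrt v\,\bar\Pi g)\le\mathbb E f(b_\omega+\sqrt v\,\Pi_\omega g)\le\mathbb E_Qf+\varepsilon\sqrt k .$$
Let $E$ be the span of the eigenvectors of $\bar\Pi$ with eigenvalue at least $1/2$. We have $\bar\Pi^2\succeq\Pi_E/4$ and $\operatorname{tr}(I-\bar\Pi)\le k/\psi(\rho)$. Hence
$$\operatorname{codim}E\le\frac{2k}{\psi(\rho)},\qquad \overline W\big(\mathcal N(b,\tfrac v4\Pi_E),Q\big)\le\varepsilon\sqrt k.\tag{3}$$

*Step 3: combine three scales of variance.* Since $\Lambda\ge1/T_0$, taking $T_0$ small makes $\Lambda$ large. We apply (3) twice.

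First use Proposition 2(a) with $p=\Lambda^{-1/4}$ and $t_0=256T$. As $\psi(1-p)\ge p^2/4$, we get a subspace $E_1$, with projection $\Pi_1$, such that
$$\operatorname{codim}E_1\le8\sqrt\Lambda\,k,\qquad\overline W(\mathcal N(b,4T\Pi_1),Q)\le\sqrt k\,\Lambda^{-2^{-22}/T}.$$
Then use Proposition 2(b) with $\rho=1/\Lambda$. As $\psi(1/\Lambda)\ge\frac14\log\Lambda$, we get $E_2$ and $\Pi_2$ such that
$$\operatorname{codim}E_2\le\frac{8k}{\log\Lambda},\qquad\overline W(\mathcal N(b,4\Lambda^{-10}\Pi_2),Q)\le\sqrt k\,e^{-\Lambda^2}\le\sqrt k\,\Lambda^{-1/T}.$$
The midpoint of independent draws from these two Gaussians has covariance $T\Pi_1+\Lambda^{-10}\Pi_2$. By convexity of $f$, its error is at most $\sqrt k\,\Lambda^{-2^{-22}/T}$.

Let $\Pi_0$ project on $E_1\cap E_2$, put $\epsilon=\Lambda^{-1/(32T)}$, and define $G=\mathcal N(b,C)$ by
$$C=T\Pi_0+\Lambda^{-10}(\Pi_2-\Pi_0)+T\epsilon^2(I-\Pi_2).$$
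The first two terms sum to at most $T\Pi_1+\Lambda^{-10}\Pi_2$. The third raises $\mathbb E_Gf$ by at most $\epsilon\sqrt{T\operatorname{codim}E_2}\le\epsilon\sqrt k$. Therefore $\overline W(G,Q)\le\sqrt k\,\Lambda^{-c/T}$ with $c=2^{-23}$.

The rank of $\Pi_2-\Pi_0$ is at most $\operatorname{codim}E_1$, and $\psi(v)\le\frac12\log(1/v)$ for $v\le1$. So
$$\mathrm{KL}(\mathcal N(0,C),P_T)\le8\sqrt\Lambda\,k\cdot5\log\Lambda+\frac{8k}{\log\Lambda}\cdot\frac{\log\Lambda}{32T}\le\frac{\Lambda k}2.$$
This proves the theorem for SLC measures.

*Step 4: remove log-concavity.* By translation we may take $b=0$. If $k=0$, then $Q=P$ is SLC, so assume $k>0$. Fix $f$. For $\beta\ge0$, let $w_\beta$ minimise the strictly convex, coercive function $w\mapsto\log\mathbb E_Pe^{-\beta f+\langle w,\cdot\rangle}$. The measure
$$dQ_\beta\propto e^{-\beta f+\langle w_\beta,\cdot\rangle}dP$$
is centred and SLC. By the implicit function theorem, $k_\beta=\mathrm{KL}(Q_\beta,P)$ is continuous in $\beta$, and $k_0=0$. Since $Q$ is centred, $\mathrm{KL}(Q,Q_\beta)\ge0$ reads
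$$\beta\,\mathbb E_{Q_\beta}f+k_\beta\le\beta\,\mathbb E_Qf+k.$$
If $k_\beta=k$ for some $\beta>0$, then $\mathbb E_{Q_\beta}f\le\mathbb E_Qf$. Otherwise $k_\beta<k$ and $\mathbb E_{Q_\beta}f\le\mathbb E_Qf+k/\beta$ for all $\beta>0$. In both cases, Step 3 applied to $Q_\beta$ gives
$$\min_{A\in\mathcal A}\ \mathbb Ef(Ag)-\mathbb E_Qf\le\sqrt k\,\Lambda^{-c/T},\qquad\mathcal A=\{A\succ0:\mathrm{KL}(\mathcal N(0,A^2),P_T)\le\Lambda k/2\}.$$
The constraint function is $\operatorname{tr}A^2/(2T)-\log\det A$ plus a constant, so $\mathcal A$ is convex and compact. The objective is continuous and convex in $A$, and affine in $f$, which ranges over a convex set. The minimax theorem gives one $A\in\mathcal A$ that works for all $f$. ∎

## 3. Surrogates for well-conditioned measures

To prove Proposition 2, we observe $X\sim Q$ through Gaussian noise and show that its conditional covariance rarely has small eigenvalues.

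### 3.1 A Chernoff-type bound for noisy observations

Call $(U,V)$ an *$\eta$-observation* if $U$ is SLC and $V=\sqrt\tau\,U+g$, with $g$ independent of $U$ and $0<\tau/(1+\tau)\le\eta$. For a symmetric matrix $M=M(U)$, write $\widehat M=\mathbb E[M\mid V]$, and note that $\widehat M^{\,2}\preceq\widehat{M^2}$. Let $n(A;\theta)$ be the number of eigenvalues of $A$ above $\theta$. It increases with $A$. Let $\mathrm{kl}$ denote the KL divergence between Bernoulli laws.

**Lemma 3.** *Let $(U,V)$ be an $\eta$-observation. Let $M=M(U)$ be an $r\times r$ matrix with $0\preceq M\preceq I$ and $\mathbb EM\preceq pI$. For $0<p<\theta<1$,*
$$\mathbb E\,n(\widehat M;\theta)\le r\,e^{-\mathrm{kl}(\theta,p)/\eta}.$$

This has the form of the bound of Ahlswede and Winter (2002) for an average of $1/\eta$ independent matrices. The proof combines the matrix log-Sobolev inequality (see Li et al., 2020) with the duality between entropy contraction and hypercontractivity, which goes back to Ahlswede and Gács (1976).

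**Proof.** For a random positive definite matrix $F$, put $\operatorname{Ent}F=\mathbb E\Phi(F)-\Phi(\mathbb EF)$, where $\Phi(A)=\operatorname{tr}A\log A$. Let $q(A,B)$ be the second derivative of $\Phi$ at $A$ in the direction $B$. It is a nonnegative quadratic form in $B$, and it is jointly convex by Lieb's theorem. Below, $F$ is a measurable matrix function whose spectrum stays in a compact subset of $(0,\infty)$.

*Step 1: two Gaussian inequalities.* For a Brownian motion $B$, write $F_s=\mathbb E[F(B_1)\mid B_s]$ and $dF_s=\sum_iF^i_s\,dB^i_s$. Each $F^i_s$ is a martingale on $[0,1)$ starting from $\mathbb E[g_iF(g)]$. If $F$ is Lipschitz, then $F_s^i=\mathbb E[\partial_iF(B_1)\mid B_s]$. Itô's formula gives
$$2\operatorname{Ent}F(g)=\int_0^1\sum_i\mathbb E\,q(F_s,F_s^i)\,ds.$$
The integrand increases with $s$, by joint convexity. Hence
$$\sum_iq\big(\mathbb EF(g),\mathbb E[g_iF(g)]\big)\le2\operatorname{Ent}F(g)\le\sum_i\mathbb E\,q(F,\partial_iF)(g),\tag{4}$$
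where the second inequality is for Lipschitz $F$.

*Step 2: entropy contracts.* The function $\tilde F(u)=\mathbb EF(\sqrt\tau u+g)$ is smooth and Lipschitz, with $\partial_i\tilde F(u)=\sqrt\tau\,\mathbb E[g_iF(\sqrt\tau u+g)]$. By Caffarelli's theorem, $U$ is a 1-Lipschitz image of a standard Gaussian. Since $q(A,\cdot)$ is a nonnegative quadratic form, the chain rule transfers the second inequality of (4) to $U$. Using the first inequality conditionally on $U$, we get
$$\operatorname{Ent}\tilde F(U)\le\tfrac12\sum_i\mathbb E\,q(\tilde F,\partial_i\tilde F)(U)\le\tau\,\mathbb E\operatorname{Ent}(F(V)\mid U)=\tau\big(\operatorname{Ent}F(V)-\operatorname{Ent}\tilde F(U)\big).$$
Thus $\operatorname{Ent}\tilde F(U)\le\eta\operatorname{Ent}F(V)$.

*Step 3: duality.* For $\beta>0$, let $H=\beta M$ and $a=\log(1-p+pe^\beta)$, so that $\mathbb Ee^H\preceq e^aI$. Set
$$\zeta=\mathbb E\operatorname{tr}e^{\widehat H/\eta},\qquad F=e^{\widehat H/\eta}/\zeta,\qquad\tilde F=\mathbb E[F\mid U],\qquad\bar F=\mathbb EF.$$
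Then $\operatorname{tr}\bar F=1$. Let $\zeta'=\mathbb E\operatorname{tr}e^{\log\bar F+H}$, which is at most $e^a$ by the Golden-Thompson inequality. Apply Klein's inequality to $\tilde F$ and $e^{\log\bar F+H}/\zeta'$, and take expectations:
$$\mathbb E\operatorname{tr}(F\widehat H)=\mathbb E\operatorname{tr}(\tilde FH)\le\operatorname{Ent}\tilde F+\log\zeta'\le\eta\operatorname{Ent}F+a.$$
Consequently
$$\log\zeta=\tfrac1\eta\mathbb E\operatorname{tr}(F\widehat H)-\mathbb E\Phi(F)\le\tfrac a\eta-\Phi(\bar F)\le\tfrac a\eta+\log r.$$
So $\mathbb E\,n(\widehat M;\theta)\le re^{-(\beta\theta-a)/\eta}$. Optimising $\beta$ gives the claim. ∎

We now replace the size $r$ by a trace.

**Lemma 4.** *Let $0<\theta\le1$, $0<p\le e^{-12/\theta}$ and $\eta\le\theta/64$. Let $(U,V)$ be an $\eta$-observation. If $Z=Z(U)$ satisfies $0\preceq Z\preceq I$, $\mathbb EZ\preceq pI$ and $\operatorname{tr}\mathbb EZ\le\kappa$, then*
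$$\mathbb E\,n(\widehat Z;\theta)\le2\kappa\,p^{\theta/(32\eta)}.$$

**Proof.** For $j\ge0$, let $p_j=p^{2^j}$, and let $\Pi_j$ be the spectral projection of $\mathbb EZ$ on $(p_j^2,p_j]$. Its rank is at most $\kappa p_j^{-2}$. Let $J_j$ be the random spectral projection of $\Pi_jZ\Pi_j$ on $(\sqrt{p_j},1]$. Since $J_j\preceq\Pi_jZ\Pi_j/\sqrt{p_j}$, we have $\mathbb EJ_j\preceq\sqrt{p_j}\,\Pi_j$.

Put $J=\sum_jJ_j$. Almost surely $Z$ vanishes on the kernel of $\mathbb EZ$, so for every $x$,
$$\|Z^{1/2}x\|\le\|Jx\|+\sum_j\|Z^{1/2}(\Pi_j-J_j)x\|\le\|Jx\|+\sum_jp_j^{1/4}\|\Pi_jx\|.$$
As $\sum_j\sqrt{p_j}\le2\sqrt p\le\theta/4$, the Cauchy-Schwarz inequality gives $Z\preceq2J+\frac\theta2I$. The matrices $J_j$ act on fixed, mutually orthogonal subspaces. Hence
$$n(\widehat Z;\theta)\le\sum_jn(\widehat J_j;\theta/4).$$
Moreover,
$$\mathrm{kl}(\theta/4,\sqrt{p_j})\ge\tfrac\theta8\log\tfrac1{p_j}-\log2\ge\tfrac\theta{16}\log\tfrac1{p_j}.$$
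Lemma 3 on each block now yields
$$\mathbb E\,n(\widehat Z;\theta)\le\kappa\sum_jp_j^{\theta/(16\eta)-2}\le\kappa\sum_jp_j^{\theta/(32\eta)}\le2\kappa\,p^{\theta/(32\eta)}.\qquad∎$$

### 3.2 From eigenvalue counts to convex order

We use the stochastic localisation of Eldan (2013). Let $X\sim Q$ be SLC, let $B$ be an independent Brownian motion, and set
$$Y_t=tX+B_t,\qquad b_t=\mathbb E[X\mid Y_t],\qquad\Sigma_t=\operatorname{Cov}(X\mid Y_t),\qquad D_t=I-(1+t)\Sigma_t.$$
Then $db_t=\Sigma_t\,d\tilde B_t$ for a Brownian motion $\tilde B$. The next lemma is proved in Appendix B.1.

**Lemma 5.** *For each $s_0\in(0,1]$ there is $s\in[s_0/2,s_0]$ such that $M=D_s$ satisfies*
$$0\preceq M\preceq I,\qquad\mathbb EM\preceq I-\operatorname{Cov}Q,\qquad\mathbb E\operatorname{tr}M^2\le8\,\mathsf k(Q)/s_0.$$
*For $0<t<s_0/2$, we have $D_t\preceq(1+s_0)\,\mathbb E[M\mid Y_t]$, and $(Y_s,Y_t)$ is a $(4t/s_0)$-observation after rescaling each component.*

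**Proof of Proposition 2.**

*Step 1: compare $b_t$ with a Brownian motion.* Fix $a,t_0>0$. Let $\Gamma_t$ project on the eigenvectors of $\Sigma_t$ with eigenvalue below $a$, and let $\nu_t$ be its rank. For $f$ convex and 1-Lipschitz, put
$$u(t,x)=\mathbb Ef(x+\sigma_tg),\qquad\sigma_t=a\sqrt{t_0-t}.$$
The Hessian $\nabla^2u=\sigma_t^{-1}\mathbb E[\nabla f(x+\sigma_tg)g^\top]$ is positive semidefinite. By Bessel's inequality, its Hilbert-Schmidt norm is at most $1/\sigma_t$. Since $\Sigma_t^2-a^2I\succeq-a^2\Gamma_t$, Itô's formula gives, for $t<t_0$,
$$\frac d{dt}\mathbb E\,u(t,b_t)=\frac12\mathbb E\operatorname{tr}\big(\nabla^2u\,(\Sigma_t^2-a^2I)\big)\ge-\frac{a\sqrt{\mathbb E\nu_t}}{2\sqrt{t_0-t}}.$$
Integrating, and using $\mathbb Ef(b_{t_0})\le\mathbb Ef(X)$,
$$\overline W\big(\mathcal N(b,a^2t_0I),Q\big)\le a\sqrt{t_0}\,\sup_{0<t<t_0}\sqrt{\mathbb E\nu_t}.\tag{5}$$
Below, $0<t<t_0$, and hats denote conditional expectation given $Y_t$.

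*Step 2: part (a).* Take $a=1/4$, $s_0=1$ and $Z=M^2$. By Lemma 5,
$$\nu_t\le n(D_t;1/2)\le n(\widehat M;1/4)\le n(\widehat Z;1/16).$$
Also $\mathbb EZ\preceq\mathbb EM\preceq pI$. Lemma 4 with $\theta=1/16$, $\eta=4t_0$ and $\kappa=8k$ gives $\mathbb E\nu_t\le16k\,p^{2^{-11}/t_0}$. Now (5) gives (a).

*Step 3: part (b).* Take $a=\rho/8$, $s_0=\rho/4$ and $t_0=\rho^6$. Lemma 5 allows $\eta=16\rho^5$ and $\kappa=32k/\rho$. It also gives $D_t\preceq\widehat M+\frac\rho4I$, so
$$\nu_t\le n(D_t;1-\rho/4)\le n(\widehat M;1-\rho/2).$$
Let $\theta=\rho^2/64$ and $p=e^{-12/\theta}$. Let $\Pi$ be the spectral projection of $\mathbb EM^2$ on $(p,1]$, whose rank is at most $\kappa/p$. Put $Z=(I-\Pi)M^2(I-\Pi)$. For a unit vector $x$,
$$x^\top\widehat Mx-x^\top\Pi\widehat M\Pi x=(x+\Pi x)^\top\widehat M(I-\Pi)x\le2\sqrt{x^\top\widehat Zx}.$$
The min-max principle therefore gives
$$\nu_t\le n(\Pi\widehat M\Pi;1-3\rho/4)+n(\widehat Z;\theta).$$
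Bound the first term by Lemma 3 on the range of $\Pi$, using $\mathrm{kl}(1-3\rho/4,1-\rho)\ge\rho^2/8$. Bound the second by Lemma 4, which applies once $\rho$ is small. For $\rho_0$ small enough,
$$\mathbb E\nu_t\le\frac{32k}\rho\left[\exp\Big(\frac{768}{\rho^2}-\frac1{128\rho^3}\Big)+2\exp\Big(-\frac3{128\rho^5}\Big)\right]\le k\,e^{-2/\rho^2}.$$
Now (5) gives (b). ∎

## 4. The price of Gaussian posteriors

**Theorem 6.** *There is a universal constant $C$ with the following property. For all $k\ge8$ and $\Lambda\ge2$, there are a dimension $d$, a closed convex set $\mathcal C\subset\mathbb R^d$ with $P(\mathcal C)\ge e^{-k}$, and a closed set $\mathcal C'$ with $P(\mathcal C')\ge e^{-k}/2$, such that*
$$\mathbb E_G\operatorname{dist}(\cdot,\mathcal C)\ge\sqrt k\;\Lambda^{-C\min(\Lambda,\,1+1/T)},\qquad\mathbb E_G\operatorname{dist}(\cdot,\mathcal C')\ge\sqrt k\;\Lambda^{-C}$$
*for every $T>0$ and every Gaussian $G$ with $\mathrm{KL}(G,P_T)\le\Lambda k$.*

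The measure $Q=P(\cdot\mid\mathcal C)$ has $\mathrm{KL}(Q,P)\le k$ and zero risk for the convex loss $\operatorname{dist}(\cdot,\mathcal C)$. So the exponent in Theorem 1 is optimal, up to a constant, over its whole range of $T$ and $\Lambda$. The proof is in Appendix B.2.

To express this in terms of PAC-Bayes objectives, think of $f$ as an empirical risk and define
$$\mathcal F_\lambda(f)=\inf_Q\{\lambda\,\mathbb E_Qf+\mathrm{KL}(Q,P)\},\qquad\mathcal G_{\lambda,T}(f)=\inf_{G\in\mathrm{BW}(\mathbb R^d)}\{\lambda\,\mathbb E_Gf+\mathrm{KL}(G,P_T)\}.$$
Let $T(x)$ be the largest $T\le T_0$ with $x\,T^{c/T}\le1$. Then $1/T(x)=\mathcal O(\log x/\log\log x)$ as $x\to\infty$.

**Corollary 7.** *As $\lambda\to\infty$,*
$$\sup_{d,f}\ \frac{\inf_{T>0}\mathcal G_{\lambda,T}(f)}{1+\mathcal F_\lambda(f)}=\Theta\Big(\frac{\log\lambda}{\log\log\lambda}\Big),$$
*where $f\ge0$ ranges over convex 1-Lipschitz functions on $\mathbb R^d$. The upper bound holds with the data-free choice $T=T(\lambda)$. If $T=1$ is imposed, or if $f$ need not be convex, the supremum is at least $\lambda^{c'}$ for large $\lambda$ and a universal $c'>0$.*

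**Proof.** Let $Q$ be the Gibbs measure attaining $\mathcal F_\lambda(f)$. Theorem 1 with $T=T(\lambda)$ and $\Lambda=1/T$ gives
$$\mathcal G_{\lambda,T}(f)\le\lambda\,\mathbb E_Qf+\sqrt{\mathsf k(Q)}+\mathrm{KL}(Q,P)/T\le(1+1/T)(1+\mathcal F_\lambda(f)).$$
For the lower bound, take $k=8$ and $f=\operatorname{dist}(\cdot,\mathcal C)$ in Theorem 6. Then $\mathcal F_\lambda(f)\le8$, while $\mathcal G_{\lambda,T}(f)\ge\min(\Lambda,\lambda\Lambda^{-C\Lambda})$ for every $T$. Choose $\Lambda$ with $\Lambda^{C\Lambda+1}=\lambda$.

If $T=1$, the exponent $C\Lambda$ may be replaced by $2C$. The same holds at every $T$ for $f=\operatorname{dist}(\cdot,\mathcal C')$, which has $\mathcal F_\lambda(f)\le9$. In both cases choose $\Lambda^{2C+1}=\lambda$. ∎

## 5. Generalisation ability of cold Gaussian variational inference

We work under the following assumption.

**(A)** For every $z$, the loss $\ell(\cdot,z)$ is convex and $K$-Lipschitz. Performance is measured by a loss $\ell^\circ\le\ell$ with values in $[0,1]$, whose risk is $R^\circ$.

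Examples are the 0-1 loss below the hinge loss, and $\ell^\circ=\min(\ell,1)$. Boundedness is used only through Hoeffding's lemma. So $\ell^\circ=\ell$ is also allowed, with another constant, when $\ell(h,\cdot)$ is subgaussian uniformly in $h$.

Fix $\lambda>0$, put $T=T(\lambda K)$, and let
$$\hat Q=\operatorname*{argmin}_{G\in\mathrm{BW}(\mathbb R^d)}\Big\{R_S(G)+\frac T\lambda\mathrm{KL}(G,P_T)\Big\}.$$
This problem is strictly convex and coercive in the mean and the square root of the covariance. Its solution is the Gaussian variational approximation of the density proportional to $e^{-V_S}$, where
$$V_S(h)=\frac1T\Big(\lambda R_S(h)+\frac12\|h\|^2\Big).$$
That target is the Gibbs density raised to the power $1/T$.

**Theorem 8.** *Assume (A). For every sample,*
$$R_S(\hat Q)+\frac T\lambda\mathrm{KL}(\hat Q,P_T)\le\inf_Q\Big\{R_S(Q)+\frac{\mathrm{KL}(Q,P)+1/2}\lambda\Big\}.\tag{6}$$
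*With probability at least $1-\delta$,*
$$R^\circ(\hat Q)\le\mathcal B_S:=\inf_Q\Big\{R_S(Q)+\frac{\mathrm{KL}(Q,P)+1/2+\log(1/\delta)}\lambda\Big\}+\frac\lambda{8Tm}.\tag{7}$$
*Moreover,*
$$\mathbb E_SR^\circ(\hat Q)\le\inf_Q\Big\{R(Q)+\frac{\mathrm{KL}(Q,P)+1/2}\lambda\Big\}+\frac\lambda{8Tm}.\tag{8}$$
*The infima range over all probability measures.*

Apart from the half nat, (7) differs from the corresponding certificate of the exact Gibbs posterior only by the factor $1/T$ in the last term. This factor grows like $\log(\lambda K)/\log\log(\lambda K)$.

Inequality (8) is a guarantee available before training. If $P(R\le r)\ge e^{-k}$, conditioning $P$ on this event gives
$$\mathbb E_SR^\circ(\hat Q)\le r+\frac{k+1/2}\lambda+\frac\lambda{8Tm}.$$
The usual prior mass condition is therefore enough, with no further condition on the variational family.

**Proof.** Given $Q$ with finite KL divergence, mean $b$ and $k=\mathsf k(Q)$, take $G$ from Theorem 1 with $\Lambda=1/T$. Since $\lambda KT^{c/T}\le1$,
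$$\lambda R_S(G)+T\,\mathrm{KL}(G,P_T)\le\lambda R_S(Q)+\sqrt k+\tfrac12\|b\|^2+\tfrac k2\le\lambda R_S(Q)+\mathrm{KL}(Q,P)+\tfrac12.$$
This proves (6). For (7) and (8), apply Catoni's bound to $\ell^\circ$ with prior $P_T$ and inverse temperature $\lambda/T$. Then use $\ell^\circ\le\ell$ and (6). ∎

**Corollary 9.** *Assume also that $\ell(\cdot,z)$ is twice differentiable and $L$-smooth, and that $\ell^\circ(\cdot,z)$ is $K$-Lipschitz. Let $\alpha=1/(1+\lambda L)$. Run the Bures-Wasserstein SGD on $V_S$ in the variable $h/\sqrt{\alpha T}$, with step size $\gamma\le\alpha^2/60$. Let $\hat Q_N$ be its iterates in the variable $h$, with $\frac{\alpha^2T}9I\preceq\operatorname{Cov}\hat Q_0\preceq TI$. With probability at least $1-\delta$ over $S$, for all $N$,*
$$\mathbb E\big[R^\circ(\hat Q_N)\mid S\big]\le\mathcal B_S+Ke^{-\alpha\gamma N/2}\,W_2(\hat Q_0,\hat Q)+6K\sqrt{d\gamma T/\alpha}.$$

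The initialisation and the dimension appear only in optimisation errors, which vanish with a smaller step and a longer run. The condition number $1/\alpha$ is not changed by cooling.

**Proof.** In the rescaled variable, the Hessian of $V_S$ lies between $\alpha I$ and $I$. The theorem of Lambert et al. (2022), rescaled back, gives
$$\mathbb E\big[W_2^2(\hat Q_N,\hat Q)\mid S\big]\le e^{-\alpha\gamma N}W_2^2(\hat Q_0,\hat Q)+36d\gamma T/\alpha.$$
Combine this with (7) and $R^\circ(\hat Q_N)\le R^\circ(\hat Q)+KW_2(\hat Q_N,\hat Q)$. ∎

## 6. Conclusion

For convex Lipschitz losses, a Gaussian posterior need not resemble the Gibbs posterior in order to have nearly the same certificate. It is enough to lower the temperature by a factor of order $\log\lambda/\log\log\lambda$, and the resulting price cannot be improved. Two questions remain open.

*How much cooling is needed in practice?* Our constants give no guidance at realistic sample sizes. The variational objective can be tuned over a grid of temperatures, but the sharp value of $c$ is unknown.

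*What survives for neural networks?* Theorem 6 rules out an extension to all Lipschitz losses. Theorem 1 does apply to losses that are uniformly close to convex Lipschitz ones, at an additive cost of twice the distance. It would be useful to find a weaker condition that trained networks satisfy.

## Appendix A. Background

### A.1 Convexity and matrix inequalities

- *Brascamp and Lieb (1976).* A density proportional to $e^{-\phi-a\|x\|^2/2}$, with $\phi$ convex, has covariance at most $I/a$.
- *Caffarelli (2000).* Every SLC measure is a 1-Lipschitz image of the standard Gaussian.
- *Lieb (1973).* The function $q(A,B)=\int_0^\infty\operatorname{tr}[B(A+uI)^{-1}B(A+uI)^{-1}]\,du$ is jointly convex in $A\succ0$ and symmetric $B$.
- *Klein's inequality.* For $A,B\succ0$, $\operatorname{tr}A(\log A-\log B)\ge\operatorname{tr}(A-B)$.
- *Golden-Thompson inequality.* For symmetric $A,B$, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.
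- *Minimax theorem (Fan, 1953).* Let $\Psi(A,f)$ be continuous and convex in $A$ on a compact convex set, and concave in $f$ on a convex set. Then $\min_A\sup_f\Psi=\sup_f\min_A\Psi$.

### A.2 Stochastic localisation

We use the following standard facts (Eldan, 2013; Klartag and Putterman, 2021). The process $Y$ is Markov. The law of $X$ given $(Y_u)_{u\le t}$ is proportional to $e^{\langle Y_t,x\rangle-t\|x\|^2/2}dQ(x)$. There is a Brownian motion $\tilde B$ in the filtration of $Y$ with $dY_t=b_t\,dt+d\tilde B_t$ and $db_t=\Sigma_t\,d\tilde B_t$.

### A.3 PAC-Bayes and optimisation

*Catoni's bound* (see Alquier, 2024). For a loss in $[0,1]$, a data-free prior $P'$ and $\lambda'>0$, with probability at least $1-\delta$, all $Q$ satisfy
$$R(Q)\le R_S(Q)+\frac{\mathrm{KL}(Q,P')+\log(1/\delta)}{\lambda'}+\frac{\lambda'}{8m}.$$
For a data-dependent $Q$, the same inequality holds in expectation without the term $\log(1/\delta)$.

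*Lambert et al. (2022, Theorem 4).* Let $\alpha I\preceq\nabla^2V\preceq I$, and let $\hat Q$ be the Gaussian variational approximation of $e^{-V}$. Run the Bures-Wasserstein SGD with step $\gamma\le\alpha^2/60$ and initial covariance between $\frac\alpha9I$ and $\frac1\alpha I$. Then
$$\mathbb EW_2^2(\hat Q_N,\hat Q)\le e^{-\alpha\gamma N}W_2^2(\hat Q_0,\hat Q)+36d\gamma/\alpha^2.$$

## Appendix B. Deferred proofs

### B.1 Proof of Lemma 5

*Monotonicity.* The Brascamp-Lieb inequality gives $0\preceq D_t\preceq I$. The process $\Sigma_t+b_tb_t^\top$ is a martingale, so $\Sigma_t$ has drift $-\Sigma_t^2$. Hence $D_t$ has drift $-\Sigma_tD_t\preceq0$, and $(1+t)D_t$ has drift $D_t^2\succeq0$. For $t\le s$, it follows that
$$\mathbb ED_s\preceq D_0=I-\operatorname{Cov}Q,\qquad D_t\preceq(1+s)\,\mathbb E[D_s\mid Y_t].$$

*Choice of $s$.* We need one direction of an entropy formula of Eldan and Mikulincer (2020). Centre $X$, which does not change $D_t$. The process $v_t=(1+t)b_t-Y_t$ starts from $0$ and satisfies $dv_t=-D_t\,d\tilde B_t$. If $X$ were standard Gaussian, $Y$ would have drift $Y_t/(1+t)$. By data processing, Girsanov's formula and Itô's isometry,
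$$\mathsf k(Q)\ge\frac12\int_0^\infty\frac{\mathbb E\|v_t\|^2}{(1+t)^2}\,dt=\frac12\int_0^\infty\frac{\mathbb E\operatorname{tr}D_t^2}{1+t}\,dt.$$
Since $\int_{s_0/2}^{s_0}\frac{dt}{1+t}\ge s_0/4$, some $s\in[s_0/2,s_0]$ satisfies $\mathbb E\operatorname{tr}D_s^2\le8\,\mathsf k(Q)/s_0$.

*The observation.* The negative log-density of $Y_s$ has Hessian $I/s-\Sigma_s\succeq I/(s(1+s))$. Thus $U=Y_s/\sqrt{s(1+s)}$ is SLC. The Brownian bridge gives
$$Y_t=\tfrac tsY_s+\sqrt{t(s-t)/s}\;g,$$
with $g$ independent of $Y_s$. After rescaling, this is $\sqrt\tau\,U+g$ with $\tau=t(1+s)/(s-t)$. Finally,
$$\frac\tau{1+\tau}=\frac{t(1+s)}{s(1+t)}\le\frac{4t}{s_0}.\qquad∎$$

### B.2 Proof of Theorem 6

For a scalar standard Gaussian and $u\ge0$, we have $\mathbb P(g\ge u)\ge e^{-u^2-2}$ and $\mathbb P(|g|\ge u)\le e^{-u^2/2}$.

*The convex set.* Let $n=\lceil12\Lambda k\rceil$, $d=n+1$ and $a=\sqrt{2\log(52\Lambda)}$. In coordinates $x_0,\dots,x_n$, take
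$$\mathcal C=[\sqrt k/2,\infty)\times[-a,a]^n.$$
Then $-\log P(\mathcal C)\le k/4+2+2n/(52\Lambda)\le k$.

Let $G$ have coordinate means $b_i$ and variances $v_i$. Hadamard's determinant inequality gives
$$\sum_{i=0}^n\Big(\frac{b_i^2}{2T}+\psi(v_i/T)\Big)\le\mathrm{KL}(G,P_T)\le\Lambda k.\tag{9}$$
If $b_0\le\sqrt k/4$, then $\mathbb E_G\operatorname{dist}(\cdot,\mathcal C)\ge\sqrt k/4$, which suffices. Otherwise (9) forces $1/T\le32\Lambda$.

Since $\psi(1/2)>1/11$, at most $11\Lambda k$ indices have $v_i<T/2$. So there is a set $\mathcal I\subset\{1,\dots,n\}$ of at least $k$ indices with $v_i\ge T/2$. For each of them, whatever its mean,
$$\mathbb E_G(|x_i|-a)_+\ge\mathbb P\big(g\ge(a+1)\sqrt{2/T}\big)\ge e^{-2(a+1)^2/T-2}\ge\Lambda^{-C_1(1+1/T)},$$
with $C_1$ universal. The first claim follows from
$$\operatorname{dist}(x,\mathcal C)\ge|\mathcal I|^{-1/2}\sum_{i\in\mathcal I}(|x_i|-a)_+\qquad\text{and}\qquad1+1/T\le33\min(\Lambda,1+1/T).$$

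*The non-convex set.* Let $\mathcal C'=\mathcal C\cap\{\|x\|\ge\sqrt d/2\}$. Chernoff's bound gives $P(\|x\|^2\le d/4)\le e^{-d\psi(1/4)}\le e^{-7k}$, so $P(\mathcal C')\ge e^{-k}/2$. From (9) and $v\le4\psi(v)+2$,
$$\mathbb E_G\|x\|^2\le4T\Lambda k+2Td\le3Td.$$
If $T\le1/48$, then $\mathbb E_G\operatorname{dist}(\cdot,\mathcal C')\ge\sqrt d/4\ge\sqrt k$. If $T>1/48$, use $\mathcal C'\subset\mathcal C$ and the first claim, and enlarge $C$. ∎
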